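# A short proof of strong convergence of a self-adaptive inertial algorithm for split null point and common fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wang proved the strong convergence of a self-adaptive inertial algorithm for a split null point problem in Hilbert spaces, constrained by countably many strict pseudo-contractions and multivalued demicontractive mappings. We give a short, self-contained proof under their hypotheses: a common solution exists, the multivalued mappings satisfy the endpoint and demiclosedness conditions, and the parameters obey their control conditions, with stepsize factors bounded away from $0$ and $2$. The proof needs no preliminary bound on the iterates, no lemma on real sequences, no division into monotone and nonmonotone cases, and no limit of $W$-mappings.

**Keywords.** Demicontractive mapping; Self-adaptive inertial algorithm; Split null point problem; Viscosity approximation.

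**2020 Mathematics Subject Classification.** 47H09, 47J25, 90C25.

## 1. Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces, $I$ is the identity, and $\mathbb N=\{1,2,\dots\}$. The arrows $\to$ and $\rightharpoonup$ indicate strong and weak convergence. For a nonempty closed convex set $C$, we write $P_C$ for the metric projection onto $C$ and $CB(C)$ for the collection of its nonempty closed bounded subsets. This collection carries the Pompeiu–Hausdorff metric
$$d_H(X,Y)=\max\Big\{\sup_{x\in X}d(x,Y),\ \sup_{y\in Y}d(y,X)\Big\}.$$
The fixed point set of a mapping $S$ is $F(S)$. For multivalued $S$ this means $\{p:p\in Sp\}$.

Let $B_1$ and $B_2$ be maximal monotone operators on $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split null point problem asks for an element of
$$\Gamma=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
Byrne et al. [1] introduced this problem and studied the iteration
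$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^{B_1}_\lambda\big(x_n-\gamma A^*(I-J^{B_2}_\lambda)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2,$$
where $J_\lambda^B=(I+\lambda B)^{-1}$. Suantai and Jailoka [2] used a stepsize that does not require $\|A\|$ and included a multivalued demicontractive mapping. Alakoya et al. [3] combined such stepsizes with inertia and a family of strict pseudo-contractions for a split equilibrium problem.

Chen and Wang [4, Theorem 3.1] brought these features together in algorithm (3.1) below and proved that it converges strongly to a solution $x^*$. They first bound the iterates and derive a recursion for $\|x_n-x^*\|^2$. They then treat two cases, using the lemmas of Xu [5] and Maingé [6]. Their proof also relies on the limit $W$-mapping of Shimoji and Takahashi [7], and on uniform convergence to that mapping on bounded sets.

We know of no other proof of this theorem, but related results have more economical proofs. Saejung and Yotkaew [8] moved the two cases into a lemma on real sequences. Aoyama and Kohsaka [9] proved an abstract viscosity theorem for sequences of quasi-nonexpansive mappings. The argument closest to ours is that of Sulaver [10, Theorems 3.1 and 4.3], who treats a different algorithm with nonexpansive operators and replaces the limit $W$-mapping by a weighted estimate for the finite mappings. That proof retains the boundedness step, the squared recursion and the two cases.

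We replace those three steps by a single assertion: under the hypotheses of [4], for each $\varepsilon>0$ and all large $n$,
$$\|x_{n+1}-x^*\|\le\max\Big\{\varepsilon,\ \|x_n-x^*\|-\tfrac{1-\tau}{2}\,\varepsilon\vartheta_n\Big\}.\tag{1.1}$$
Here $\tau$ is the contraction constant and $\vartheta_n$ is the viscosity weight. Since $\sum\vartheta_n=\infty$, convergence follows at once. The iterates that violate (1.1) are automatically bounded, and one weakly convergent subsequence of them gives a contradiction.

The idea of examining indices where the distance fails to decrease comes from Maingé [6]. Arguments with a fixed threshold also have precedents, for example in Suzuki [11] and Barros et al. [12, Lemma 3.1]. Our estimates for the individual operators are standard (compare [2, 4]). Our treatment of the $W$-mappings applies the strict convexity argument of [7] to sequences and is a qualitative form of [10, Theorem 3.1]. The contribution is the direct proof of (1.1) and the resulting short proof of the whole theorem.

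Section 2 collects the background, and Section 3 proves the theorem. Section 4 recovers the applications in [4]. Section 5 shows by example why the stepsize factors are kept away from $0$ and $2$.

## 2. Preliminaries

Let $C\subset H$ be nonempty, closed and convex.

**Definition 2.1.** A mapping $T:C\to C$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\qquad(x,y\in C).$$
It is *nonexpansive* if this holds with $k=0$.

**Definition 2.2.** Let $S:C\to CB(C)$.

(i) $S$ is *$k$-demicontractive*, where $0\le k<1$, if $F(S)\neq\emptyset$ and
$$d_H(Sx,Sp)^2\le\|x-p\|^2+k\,d(x,Sx)^2\qquad(x\in C,\ p\in F(S)).$$

(ii) $S$ satisfies the *endpoint condition* if $Sp=\{p\}$ whenever $p\in F(S)$.

(iii) $I-S$ is *demiclosed at zero* if $p_n\in C$, $p_n\rightharpoonup p$, $z_n\in Sp_n$ and $p_n-z_n\to0$ together imply $p\in F(S)$.

**Definition 2.3.** For $i\in\mathbb N$, let $T_i:C\to C$ be a $k_i$-strict pseudo-contraction, $t_i\in[k_i,1)$ and $\zeta_i\in(0,1)$. Put $T_i'=t_iI+(1-t_i)T_i$. The *$W$-mappings* $W_n:C\to C$ are given by
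$$U_{n,n+1}=I,\qquad U_{n,i}=(1-\zeta_i)I+\zeta_iT_i'U_{n,i+1}\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$

Besides Banach's contraction principle, we use only the following textbook facts [13].

- Bounded sequences in $H$ have weakly convergent subsequences, and $C$ is weakly closed.
- $P_C$ is nonexpansive, and $q=P_Cx$ exactly when $q\in C$ and $\langle x-q,p-q\rangle\le0$ for all $p\in C$.
- If $B$ is maximal monotone and $\lambda>0$, then $J^B_\lambda$ is a single-valued mapping of $H$ into $\operatorname{dom}B$.

The definition of maximal monotonicity gives
$$0\in Bp\iff\langle h,y-p\rangle\ge0\ \text{ whenever }h\in By,\tag{2.1}$$
and expanding the squares gives
$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

The three parts of the next lemma are classical. We include their proofs.

**Lemma 2.1.**

(i) *In Definition 2.3, $T_i'$ is nonexpansive and $F(T_i')=F(T_i)$.*

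(ii) *If $T:C\to C$ is nonexpansive, $p_n\in C$, $p_n\rightharpoonup p$ and $p_n-Tp_n\to0$, then $Tp=p$.*

(iii) *If $B$ is maximal monotone, $h_n\in Bp_n$, $p_n\rightharpoonup p$ and $h_n\to0$, then $0\in Bp$.*

*Proof.* (i) We have $I-T_i'=(1-t_i)(I-T_i)$, and (2.2) gives
$$\|T_i'x-T_i'y\|^2\le\|x-y\|^2-(1-t_i)(t_i-k_i)\|(I-T_i)x-(I-T_i)y\|^2.$$

(ii) The sequence $\{p_n\}$ is bounded, $p\in C$, and $\|p_n-Tp\|\le\|p_n-Tp_n\|+\|p_n-p\|$. Hence
$$\|p-Tp\|^2+2\langle p_n-p,p-Tp\rangle=\|p_n-Tp\|^2-\|p_n-p\|^2\le o(1).$$
The left side tends to $\|p-Tp\|^2$.

(iii) For $h\in By$, pass to the limit in $\langle h-h_n,y-p_n\rangle\ge0$ and apply (2.1). □

## 3. Main Results

We now state the theorem of Chen and Wang and give the new proof.

**Theorem 3.1** ([4, Theorem 3.1]). *Let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be bounded and linear. Let $B_1$ and $B_2$ be maximal monotone on $H_1$ and $H_2$, with $\operatorname{dom}B_1\subset C$. Let $f:H_1\to H_1$ be a contraction with constant $\tau\in(0,1)$.*

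*For $i\in\mathbb N$, let $S_i:C\to CB(C)$ be $\widetilde k_i$-demicontractive and satisfy the endpoint condition, with $I-S_i$ demiclosed at zero. Let $T_i$ and $W_n$ be as in Definition 2.3, with $0<\zeta_i\le\widetilde b<1$. Assume that*
$$\Omega=\Gamma\cap\bigcap_{i=1}^\infty F(S_i)\cap\bigcap_{i=1}^\infty F(T_i)\ne\emptyset.$$
*Given $x_1,x_2\in H_1$, define for $n\ge2$*
$$\begin{cases}
v_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=J^{B_1}_{\lambda_n}(v_n-\gamma_nA^*r_n),\qquad r_n=(I-J^{B_2}_{\lambda_n})Av_n,\\
u_n=(1-\delta_n)y_n+\delta_n\sum_{i=1}^n\alpha_{n,i}z_{n,i},\qquad z_{n,i}\in S_iy_n,\\
x_{n+1}=\vartheta_nf(x_n)+(1-\vartheta_n)\big[(1-\beta_n)u_n+\beta_nW_nu_n\big],
\end{cases}\tag{3.1}$$
*where, for a fixed $\theta\ge3$,*
$$\theta_n=\begin{cases}\min\Big\{\dfrac{\tau_n}{\|x_n-x_{n-1}\|},\dfrac{n-1}{n+\theta-1}\Big\},&x_n\ne x_{n-1},\\[2mm] \dfrac{n-1}{n+\theta-1},&\text{otherwise},\end{cases}
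\qquad
\gamma_n=\begin{cases}\dfrac{\xi_n\|r_n\|^2}{\|A^*r_n\|^2},&0\notin B_2(Av_n),\\[2mm] 1,&\text{otherwise}.\end{cases}$$
*Suppose that:*

- $(C_1)$ $\lambda_n>0$ *and* $\liminf_n\lambda_n>0$;
- $(C_2)$ $k:=\sup_i\widetilde k_i<1$, $\ \alpha_{n,i}\in[0,1]$, $\ \sum_{i=1}^n\alpha_{n,i}=1$, $\ 1-\delta_n\in(k,1)$, *and* $\liminf_n\alpha_{n,i}(1-\delta_n-k)>0$ *for each* $i$;
- $(C_3)$ $\liminf_n\delta_n>0$ *and* $\liminf_n\delta_n(1-\delta_n-k)>0$;
- $(C_4)$ $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- $(C_5)$ $\vartheta_n\in(0,1)$, $\ \vartheta_n\to0$, $\ \sum_n\vartheta_n=\infty$ *and* $\tau_n/\vartheta_n\to0$;
- $(C_6)$ $0<a<\xi_n<b<2$ *for some constants* $a,b$.

*Then exactly one point $x^*\in\Omega$ satisfies*
$$\langle f(x^*)-x^*,p-x^*\rangle\le0\qquad(p\in\Omega),\tag{3.2}$$
*and $x_n\to x^*$.*

**Remark 3.1.** In [4] the codomain of $f$ is printed as $H_2$, but (3.1) requires $H_1$. Condition $(C_6)$ is printed as $\{\xi_n\}\subset(a,b)\subset(0,2)$. The proof there uses $a>0$ and $b<2$, and Example 5.1 shows that neither inequality can be dropped.

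*Proof of Theorem 3.1.* **Step 1. Problem (3.2) has a unique solution.**

A point $p\in C$ lies in $F(S_i)$ if and only if
$$\|z-p\|^2\le\|y-p\|^2+k\|y-z\|^2\qquad(y\in C,\ z\in S_iy).\tag{3.3}$$
For necessity, use demicontractivity together with $\|z-p\|\le d_H(S_iy,\{p\})$ and $S_ip=\{p\}$. For sufficiency, take $y=p$. Likewise, by Lemma 2.1(i), $p\in F(T_i)$ if and only if $\|T_i'y-p\|^2\le\|y-p\|^2$ for all $y\in C$.

After $\|p\|^2$ is cancelled, these are continuous affine inequalities in $p$. By (2.1), $\Gamma$ is also described by such inequalities. Hence $\Omega$ is closed and convex. The solutions of (3.2) are the fixed points of the contraction $P_\Omega f$, so there is exactly one. We denote it by $q$.

**Step 2. The inner steps of (3.1) do not increase the distance to $q$.**

Put $s_n=v_n-\gamma_nA^*r_n$ and $w_n=(1-\beta_n)u_n+\beta_nW_nu_n$. By the definition of the resolvents,
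$$\frac{r_n}{\lambda_n}\in B_2(Av_n-r_n),\qquad \frac{s_n-y_n}{\lambda_n}\in B_1y_n.\tag{3.4}$$
Since $0\in B_2(Aq)$, the first inclusion gives $\langle A^*r_n,v_n-q\rangle\ge\|r_n\|^2$. Thus $A^*r_n\ne0$ whenever $r_n\neq0$, that is, whenever $0\notin B_2(Av_n)$. So $\gamma_n$ is well defined, and $\gamma_n\|A^*r_n\|^2=\xi_n\|r_n\|^2$ for every $n$. It follows that
$$\|s_n-v_n\|^2=\xi_n\gamma_n\|r_n\|^2,\qquad \xi_n\|r_n\|\le\|A\|\,\|s_n-v_n\|,\tag{3.5}$$
and therefore
$$\begin{aligned}\|s_n-q\|^2&\le\|v_n-q\|^2-2\gamma_n\|r_n\|^2+\|s_n-v_n\|^2\\&=\|v_n-q\|^2-(2/\xi_n-1)\|s_n-v_n\|^2.\end{aligned}\tag{3.6}$$
Since $0\in B_1q$, the second inclusion in (3.4) gives $\langle s_n-y_n,y_n-q\rangle\ge0$, that is,
$$\|y_n-q\|^2\le\|s_n-q\|^2-\|y_n-s_n\|^2.\tag{3.7}$$

Next, $y_n\in\operatorname{dom}B_1\subset C$ and $u_n=\sum_{i=1}^n\alpha_{n,i}[(1-\delta_n)y_n+\delta_nz_{n,i}]\in C$. Convexity of $\|\cdot\|^2$, (2.2) and (3.3) give
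$$\|u_n-q\|^2\le\|y_n-q\|^2-\delta_n(1-\delta_n-k)\sum_{i=1}^n\alpha_{n,i}\|y_n-z_{n,i}\|^2.\tag{3.8}$$

From now on, $n$ is so large that $0<\beta_n<1$. Put $u_{n,i}=U_{n,i}u_n$ for $1\le i\le n+1$. We regard $w_n$ as level zero of this recursion by setting $u_{n,0}=w_n$, $T_0'=I$ and $\zeta_0=\beta_n$ (the only weight that depends on $n$). Then $u_{n,n+1}=u_n$ and
$$u_{n,i}=(1-\zeta_i)u_n+\zeta_iT_i'u_{n,i+1}\qquad(0\le i\le n).\tag{3.9}$$
Each $T_i'$ is nonexpansive and fixes $q$, so downward induction on $i$ gives
$$\|T_i'u_{n,i+1}-q\|\le\|u_{n,i+1}-q\|\le\|u_n-q\|.\tag{3.10}$$
Hence, by (2.2),
$$\|u_{n,i}-q\|^2\le\|u_n-q\|^2-\zeta_i(1-\zeta_i)\|T_i'u_{n,i+1}-u_n\|^2.\tag{3.11}$$

Finally, $\|v_n-x_n\|\le|\tau_n|$ by the choice of $\theta_n$. Altogether,
$$\|w_n-q\|\le\|u_n-q\|\le\|y_n-q\|\le\|s_n-q\|\le\|v_n-q\|\le\|x_n-q\|+|\tau_n|.\tag{3.12}$$

**Step 3. If, along a subsequence, $w_n\rightharpoonup p$ and both $\|w_n-q\|$ and $\|v_n-q\|$ tend to the same number $\rho$, then $p\in\Omega$.**

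All limits in this step are taken along the subsequence. The first five terms of (3.12) tend to $\rho$, so the subtracted terms in (3.6)–(3.8) tend to zero. By $(C_6)$, (3.5) and $(C_3)$,
$$s_n-v_n\to0,\qquad r_n\to0,\qquad y_n-s_n\to0,\qquad\|u_n-y_n\|^2\le\sum_{i=1}^n\alpha_{n,i}\|y_n-z_{n,i}\|^2\to0.$$
Condition $(C_2)$ implies $\liminf_n\alpha_{n,i}>0$, so $y_n-z_{n,i}\to0$ for each $i$.

Suppose that $\|u_{n,i}-q\|\to\rho$, which is true for $i=0$. Then (3.11) and (3.9), with $(C_4)$ when $i=0$, give
$$T_i'u_{n,i+1}-u_n\to0,\qquad u_{n,i}-u_n\to0.\tag{3.13}$$
Both ends of (3.10) now tend to $\rho$, so $\|u_{n,i+1}-q\|\to\rho$. By induction, (3.13) holds for every $i\ge0$.

Consequently $v_n$, $y_n$ and each $u_{n,i}$ differ from $w_n=u_{n,0}$ by vectors tending to zero, and so they converge weakly to $p$. In particular $p\in C$ and $Av_n-r_n\rightharpoonup Ap$. We conclude that:

- $p\in\Gamma$, by (3.4), $(C_1)$ and Lemma 2.1(iii);
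- $p\in F(S_i)$ for each $i$, because $y_n-z_{n,i}\to0$ and $I-S_i$ is demiclosed at zero;
- $p\in F(T_i)$ for each $i$, by Lemma 2.1(i) and (ii), because (3.13) for $i$ and $i+1$ gives $u_{n,i+1}-T_i'u_{n,i+1}\to0$.

**Step 4. The sequence $\{x_n\}$ converges strongly to $q$.**

Put $\rho_n=\|x_n-q\|$, $g=f(q)-q$ and $c=(1-\tau)/2$. Fix $\varepsilon>0$. We claim that
$$\rho_{n+1}\le\max\{\varepsilon,\ \rho_n-c\varepsilon\vartheta_n\}\quad\text{for all large }n.\tag{3.14}$$
Otherwise there are infinitely many $n$ with
$$\rho_{n+1}>\varepsilon\qquad\text{and}\qquad\rho_n<\rho_{n+1}+c\varepsilon\vartheta_n,\tag{3.15}$$
and we consider only these $n$. By (3.12) and (3.15),
$$\begin{aligned}\|x_{n+1}-q-\vartheta_ng\|&=\|\vartheta_n(f(x_n)-f(q))+(1-\vartheta_n)(w_n-q)\|\\&\le(1-2c\vartheta_n)\rho_n+|\tau_n|\\&\le(1-2c\vartheta_n)\rho_{n+1}+c\varepsilon\vartheta_n+|\tau_n|.\end{aligned}$$
With the unit vector $e_n=(x_{n+1}-q)/\rho_{n+1}$, the left side is at least $\rho_{n+1}-\vartheta_n\langle g,e_n\rangle$. Cancelling $\rho_{n+1}$ and dividing by $\vartheta_n$, we obtain
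$$2c\rho_{n+1}\le\langle g,e_n\rangle+c\varepsilon+\frac{|\tau_n|}{\vartheta_n}.\tag{3.16}$$

The right side is bounded, so $x_{n+1}$ is bounded along our indices. By (3.15) and (3.12), so are $x_n$, $f(x_n)$ and $w_n$. Pass to a subsequence along which $\rho_{n+1}\to\rho\ge\varepsilon$ and $x_{n+1}\rightharpoonup p$. Since
$$x_{n+1}-w_n=\vartheta_n(f(x_n)-w_n)\to0,$$
we have $w_n\rightharpoonup p$ and $\|w_n-q\|\to\rho$. Moreover,
$$\|w_n-q\|\le\|v_n-q\|\le\rho_{n+1}+c\varepsilon\vartheta_n+|\tau_n|\to\rho.$$
Step 3 gives $p\in\Omega$, so $\langle g,e_n\rangle\to\langle g,p-q\rangle/\rho\le0$ by (3.2). In the limit, (3.16) yields $2c\rho\le c\varepsilon$, which contradicts $\rho\ge\varepsilon$.

Thus (3.14) holds for all $n\ge m$, for some $m$. Iterating it gives
$$\rho_{n+1}\le\max\Big\{\varepsilon,\ \rho_m-c\varepsilon\sum_{j=m}^n\vartheta_j\Big\}\qquad(n\ge m).$$
Since $\sum_j\vartheta_j=\infty$, the right side equals $\varepsilon$ for large $n$. As $\varepsilon$ was arbitrary, $x_n\to q=x^*$. □

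**Remark 3.2.** The decrement $c\varepsilon\vartheta_n$ is what removes the case distinction. It is small enough to be absorbed in (3.16), while its sum over $n$ is infinite. The unit vector $e_n$ is what removes the boundedness step, because $\langle g,e_n\rangle\le\|g\|$ wherever the iterates lie.

**Remark 3.3.** The formula for $\theta_n$ enters only through $\|v_n-x_n\|\le|\tau_n|$. The conclusion therefore holds, under the remaining hypotheses, for any $v_n$ with $\|v_n-x_n\|/\vartheta_n\to0$. The bound $\widetilde b$ is not used either: $\zeta_i\in(0,1)$ suffices, as it does in [10].

## 4. Applications

The two applications in [4, Section 4] follow by the same substitutions as there. If $\varphi$ is proper, convex and lower semicontinuous, then $\partial\varphi$ is maximal monotone, its zeros are the minimizers of $\varphi$, and $J_\lambda^{\partial\varphi}=\operatorname{Prox}_{\lambda\varphi}$; see [13]. We begin with the split feasibility problem.

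**Theorem 4.1.** *Let $Q\subset H_2$ be nonempty, closed and convex. In Theorem 3.1, replace the two resolvents by $P_C$ and $P_Q$, the test $0\notin B_2(Av_n)$ by $Av_n\notin Q$, and $\Gamma$ by $C\cap A^{-1}(Q)$. Under the remaining hypotheses, including $\Omega\neq\emptyset$, the sequence $\{x_n\}$ converges strongly to the unique point $x^*=P_\Omega f(x^*)$.*

*Proof.* Let $B_1$ and $B_2$ be the subdifferentials of the indicator functions of $C$ and $Q$. □

The split minimization problem is treated in the same way.

**Theorem 4.2.** *Let $C=H_1$, and let $g_j:H_j\to(-\infty,\infty]$, $j=1,2$, be proper, convex and lower semicontinuous. In Theorem 3.1, replace $J^{B_j}_{\lambda_n}$ by $\operatorname{Prox}_{\lambda_ng_j}$, the test $0\notin B_2(Av_n)$ by $Av_n\notin\operatorname{Argmin}g_2$, and $\Gamma$ by $\operatorname{Argmin}g_1\cap A^{-1}(\operatorname{Argmin}g_2)$. Under the remaining hypotheses, including $\Omega\ne\emptyset$, the sequence $\{x_n\}$ converges strongly to the unique point $x^*=P_\Omega f(x^*)$.*

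*Proof.* Take $B_j=\partial g_j$. □

## 5. Numerical Example

The following exact computation justifies the reading of $(C_6)$ in Remark 3.1.

**Example 5.1.** Let $H_1=H_2=C=\mathbb R$, $A=T_i=I$, $S_ix=\{x\}$, $B_1=0$ and $f\equiv1$. Let $B_2$ be the normal cone operator of $\{0\}$, so that $J_\lambda^{B_2}=0$ and $\Omega=\{0\}$. Take
$$\widetilde k_i=k_i=t_i=\tau_n=0,\qquad\lambda_n=1,\qquad\delta_n=\beta_n=\zeta_i=\tfrac12,\qquad\alpha_{n,i}=\frac{2^{-i}}{1-2^{-n}},$$
and start from $x_1=x_2=\frac12$. Then (3.1) becomes
$$x_{n+1}=\vartheta_n+(1-\vartheta_n)(1-\xi_n)x_n.$$

(i) If $\vartheta_n=1/(n+1)$ and $\xi_n=1/n\in(0,1)$, then $x_n=\frac12$ for every $n$.

(ii) For even $n$, put $t=1/(8n)$ and
$$\vartheta_n=t,\qquad\vartheta_{n+1}=4t,\qquad\xi_n=1+\frac{1-2t}{1-t},\qquad\xi_{n+1}=1+\frac{1-8t}{(1-4t)^2}.$$
All the factors $\xi_n$ lie in $(1,2)$. If $n$ is even and $x_n=\frac12$, then $x_{n+1}=-(1-4t)/2$ and $x_{n+2}=\frac12$. Hence $x_n=\frac12$ for every even $n$.

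In both cases $(C_1)$–$(C_5)$ hold, but $x_n\not\to0$. Thus Theorem 3.1 would be false if $(C_6)$ allowed $a=0$ or $b=2$.

## References

[1] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012), 759–775.

[2] S. Suantai, P. Jailoka, A self-adaptive algorithm for split null point problems and fixed point problems for demicontractive multivalued mappings, Acta Appl. Math. 170 (2020), 883–901.

[3] T.O. Alakoya, A.O.-E. Owolabi, O.T. Mewomo, An inertial algorithm with a self-adaptive step size for a split equilibrium problem and a fixed point problem of an infinite family of strict pseudo-contractions, J. Nonlinear Var. Anal. 5 (2021), 803–829.

[4] S. Chen, Y. Wang, A self-adaptive inertial algorithm for solving split null point problems and common fixed point problems, Appl. Set-Valued Anal. Optim. 5 (2023), 49–68.

[5] H.K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003), 659–678.

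[6] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008), 899–912.

[7] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001), 387–404.

[8] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012), 742–750.

[9] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), 17.

[10] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems, preprint, arXiv:2612.42517.

[11] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, J. Math. Anal. Appl. 325 (2007), 342–352.

[12] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, preprint, arXiv:2601.14451.

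[13] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.
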